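\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,enumerate,indentfirst}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{fact}{\textbf{Fact}}
\newcommand{\qed}{\begin{flushright}$\Box$\end{flushright}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Optimal periodic operation of irreversible unbranched pathways}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unbranched metabolic pathway is optimally brought to a steady state by activating its enzymes one at a time. This paper asks whether the pathway should then stay there, or keep repeating the sequence. We consider irreversible reactions whose rates are linear in the enzyme and strictly increasing in the substrate, with no other regulation. The total enzyme and the total concentration of the $n$ intermediates are bounded, and enzyme can be reallocated instantly.
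For $n\le2$ a steady state is optimal. For $n\ge3$ no steady state is, and we determine all periodic solutions: a single batch of fixed size travels along the pathway, again and again. No other measurable input has a lower long-run cost per unit of product. The gain over the best steady state is less than $n/2$, and for concave kinetics it is less than an explicit constant asymptotic to $n/\ln n$. Both bounds are sharp.
\end{abstract}

\section{Introduction}

A cell has a limited amount of protein to invest in a pathway, and the timing of this investment matters. Enzymes of amino acid biosynthesis are expressed in the order in which they act \cite{zaslaver}, a pattern also predicted by optimization \cite{klipp}. Oyarz\'un, Ingalls, Middleton and Kalamatianos \cite{oimk08,oimk09} derived it for unbranched pathways of any length with monotone irreversible kinetics. They showed that the best way to reach a steady state from rest is to give all the enzyme to one reaction at a time, in pathway order.

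In that formulation the sequence is a transient and the steady state is the goal. However, the reason for the sequence, namely that each enzyme should work when its substrate is abundant, remains valid once the pathway is running. We therefore ask whether the activation sequence should ever stop. If intermediates may accumulate freely the question is empty, because steady states can bring every enzyme arbitrarily close to saturation. It becomes meaningful when the total concentration of intermediates is limited, a consideration familiar from steady state optimization \cite{schuster,noor}.

Possible benefits of enzyme rhythms have been studied before. The closest work is that of Liebermeister \cite{lieb}, who asked whether spontaneous waves of enzyme activity can raise the mean flux and related them to sequential activation. He showed that such rhythms can be beneficial, using a second order expansion for sine waves of small amplitude. Gains from successive metabolic phases were found in a flux balance model \cite{palinkas}, and gains in thermodynamic efficiency in a model of coupled reactions \cite{himeoka}. In other systems periodic forcing provably does not help, as in the ribosome flow model \cite{mm1} and in Michaelis-Menten cascades with periodic feeding \cite{mm2}. We know of no earlier determination of the globally optimal rhythm of a kinetic pathway, or of the largest possible gain.

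Here we obtain both for the model and cost functional of \cite{oimk08}, supplemented with a bound on the sum of the $n$ intermediates. We show that: (a) a steady state is optimal if and only if $n\le2$, whatever the monotone rate laws; (b) for $n\ge3$ the optimal periodic regimes are exactly the repetitions of one activation sequence, up to the order in which the last and first enzymes share their turn; (c) the gain obeys sharp bounds that depend only on $n$. We also show that, for twice continuously differentiable rate laws and $n\ge3$, slow enzyme turnover does not restore the optimality of the steady state.

The Minimum Principle, on which \cite{oimk08} relies, gives only necessary conditions, and it is not used here. The main step is an exchange argument that removes from any periodic schedule a batch of the size of its smallest transfer, without increasing the combined cost.

\section{Preliminaries}

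In optimal periodic control one minimizes an average cost over trajectories with $x(T)=x(0)$, leaving $T$ and $x(0)$ free. Steady states are particular cases. Whether one of them can be improved by small oscillations is examined with a second order frequency test \cite{bittanti}, but this test does not locate the global optimum.

We write $|x|=\sum_i x_i$ for nonnegative $x\in\mathbb{R}^n$, $e_i$ for the $i$th unit vector and $\one$ for the vector of ones. In integrands, $\infty\cdot0=0$. To compare periodic and steady operation we need the following known fact \cite{gaffke}.

\begin{fact}\label{fact:mix}
For $n\ge2$ there are random variables $s_1,\ldots,s_n$, each uniform on $[0,2/n]$, whose sum is identically $1$.
\end{fact}

Indeed, let $\theta$ be uniform on $[0,1]$ and $\theta'=\theta+\frac12$ modulo $1$. The pair $(\theta,1-\theta)$ and the triple $(\theta,\theta',\frac32-\theta-\theta')$ have uniform entries with average $\frac12$. It suffices to juxtapose such pairs and triples and multiply by $2/n$.

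\section{Problem formulation}
\subsection{General setup}

A substrate held at constant concentration is converted into a product through intermediates with concentrations $x_1,\ldots,x_n$. Reaction $i$ is catalyzed by an enzyme with concentration $u_i$, and
\begin{align}
\dot x_i=v_{i-1}-v_i,\qquad v_0=w_0u_0,\qquad v_i=w_i(x_i)u_i,\qquad i=1,\ldots,n.\label{eq:ode}
\end{align}

\begin{assumption}\label{ass}
The constant $w_0$ is positive. For $i=1,\ldots,n$, the function $w_i$ is continuously differentiable on $[0,\infty)$, with $w_i(0)=0$ and $w_i'>0$ on $(0,\infty)$.
\end{assumption}

This is the class of kinetics considered in \cite{oimk08}. It contains the Mass Action and Michaelis-Menten laws, and Hill laws with exponent at least one. A trajectory is \emph{admissible} if $u$ is measurable and, at all times,
\begin{align}
u_i\ge0,\quad \sum_{i=0}^n u_i\le E_T,\qquad\quad x_i\ge0,\quad |x|\le C,\label{eq:constr}
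\end{align}
where $E_T,C>0$. Only the bound $|x|\le C$ is added to the original model.

\subsection{Optimal control problem}

Given weights $\alpha_i\ge0$, the cost incurred and the product delivered on $[0,T]$ are
\begin{align}
\J=\int_0^T\left(1+\alpha^Tu(t)\right)dt,\qquad P=\int_0^Tv_n(t)\,dt.
\end{align}

\begin{problem}\label{prob}
Minimize $\J/P$ over all $T>0$ and all admissible trajectories with $x(T)=x(0)$ and $P>0$.
\end{problem}

For $\alpha=0$ this is the maximization of the mean flux $P/T$. The cost of converting one unit of material in each reaction is measured by
\begin{align}
\beta=\frac{c_0}{w_0},\qquad f_i(y)=\frac{c_i}{w_i(y)}\quad(i=1,\ldots,n),\qquad c_i=\alpha_i+\frac1{E_T}.
\end{align}
Each $f_i$ is strictly decreasing, with $f_i(0)=\infty$. Since $1\ge\sum_iu_i/E_T$, we have
\begin{align}
\J\ge\beta\int_0^Tv_0\,dt+\sum_{i=1}^n\int_0^Tf_i(x_i)v_i\,dt.\label{eq:Jf}
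\end{align}
Equality holds if and only if, almost everywhere, $\sum_iu_i=E_T$ and $u_i=0$ whenever $v_i=0$. For $n=1$, \eqref{eq:Jf} shows that the steady state with $x_1=C$ and full enzyme usage solves Problem \ref{prob}. From now on $n\ge2$.

For $r\in[0,\infty)^n$ and $q\ge0$ define
\begin{align}
\Lambda(r,q)=\sum_{i=1}^n\int_0^1f_i(r_i+sq)\,ds,
\end{align}
and let
\begin{align}
\lambda=\min_{|r|+q=C}\Lambda(r,q),\qquad \sigma=\min_{|r|=C}\Lambda(r,0).\label{eq:lambda}
\end{align}
By Fatou's lemma $\Lambda$ is lower semicontinuous, so both minima exist. Because $w_i(y)=O(y)$ near zero, $\Lambda$ is infinite when some $r_i$ vanishes, and hence all minimizers have $r_i>0$. By \eqref{eq:Jf}, the least value of $\J/P$ among steady states is $\beta+\sigma$.

\section{Properties of the optimal solution}

Let $r_i>0$, $q>0$ and $|r|+q=C$, and put
\begin{align}
\tau_0=\frac{q}{E_Tw_0},\qquad \tau_i=\frac1{E_T}\int_{r_i}^{r_i+q}\frac{dy}{w_i(y)},\quad i=1,\ldots,n.
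\end{align}
An \emph{$(r,q)$-round} starts at $x=r+qe_1$ and has two parts.
\begin{enumerate}[(i)]
\item For $i=1,\ldots,n-1$ in turn, $u_i=E_T$ during a time $\tau_i$. This moves the state from $r+qe_i$ to $r+qe_{i+1}$.
\item During a time $\tau_n+\tau_0$ we have $u_n+u_0=E_T$, with $\int u_n\,dt=E_T\tau_n$ and $|x|\le C$. This releases an amount $q$ of product and restores the state $r+qe_1$.
\end{enumerate}
The simplest choice in (ii) is $u_n=E_T$ for a time $\tau_n$, followed by $u_0=E_T$ for a time $\tau_0$. Successive rounds then give the bang-bang pattern $u_0,u_1,\ldots,u_n,u_0,u_1,\ldots$ Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}:
\begin{enumerate}[(a)]
\item The optimal value of Problem \ref{prob} is $\beta+\lambda$. Moreover, every admissible trajectory, periodic or not, satisfies
\begin{align}
\J\ge(\beta+\lambda)\left(P-|x(0)|\right).\label{eq:main}
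\end{align}
\item If $n=2$, then $\lambda=\sigma$ and a steady state is optimal. If $n\ge3$, then $\lambda<\sigma$, so that no steady state is optimal and every minimizer $(r,q)$ defining $\lambda$ has $q>0$.
\item If $n\ge3$, a trajectory solves Problem \ref{prob} if and only if, after a cyclic shift of time, it consists of a whole number of $(r,q)$-rounds for one such minimizer.
\item If $1/w_1,\ldots,1/w_n$ are strictly convex, as for Mass Action, Michaelis-Menten and Hill kinetics, this minimizer is unique.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:main}.

Although switching is free, the optimal input does not chatter, and a round has a definite positive duration. This results from a compromise. A large batch $q$ lets each enzyme start at a high substrate level, but it leaves little room for the residues $r_i$, so that each step ends slowly. The first order conditions for \eqref{eq:lambda} express the compromise as
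\begin{align}
f_i(r_i)-f_i(r_i+q)=\lambda-\sum_{j=1}^nf_j(r_j+q),\qquad i=1,\ldots,n.
\end{align}
All intermediates thus oscillate with the same amplitude, and all their unit costs have the same range of variation. For $w_i(y)=k_iy/(K_i+y)$, the product $r_i(r_i+q)$ of the trough and peak concentrations is proportional to $c_iK_i/k_i$.

The theorem also applies to a pathway initially at rest. One pass of the sequence $u_0,\ldots,u_{n-1}$ of \cite{oimk08} leads from $x=0$ to $r+qe_1$, after which the rounds can begin. Together with \eqref{eq:main}, this shows that the least cost of delivering an amount $A$ from rest is $(\beta+\lambda)A+O(1)$. For $n\ge3$, ending the sequence at a steady state causes a loss proportional to $A$.

The size of this loss is measured by the gain
\begin{align}
\Gamma=\frac{\beta+\sigma}{\beta+\lambda},
\end{align}
which for $\alpha=0$ is the best mean flux divided by the best steady flux.

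\begin{theorem}\label{thm:gain}
Let $n\ge3$ and let Assumption \ref{ass} hold.
\begin{enumerate}[(a)]
\item We have $1<\Gamma<n/2$, and the supremum of $\Gamma$ over all such pathways is $n/2$.
\item If $w_1,\ldots,w_n$ are concave, then
\begin{align}
\Gamma<\gamma_n:=\sup_{\tau>0}\frac{n(e^\tau-1)}{\tau(e^\tau+n-1)}.\label{eq:gamma}
\end{align}
For identical Mass Action laws and equal weights, $\Gamma\to\gamma_n$ as $w_0\to\infty$. Also $\gamma_n\le n/\ln n$, and $\gamma_n\sim n/\ln n$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:gain}. Numerically, $\gamma_3\approx1.09$, $\gamma_5\approx1.40$, $\gamma_{10}\approx2.19$ and $\gamma_{20}\approx3.65$. A pathway with ten intermediates and unsaturated enzymes can therefore double its flux with the same enzyme and the same metabolite pool. Intuitively, a steady state divides the pool among $n$ enzymes, whereas the travelling batch offers much of it to each enzyme in turn.

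\section{About slowly varying enzymes}

So far enzyme has been reallocated instantly. A simple model of turnover is $\dot u_i=\mu(b_i-u_i)$, where $\mu>0$ and the new inputs satisfy $b_i\ge0$ and $\sum_ib_i\le E_T$. If $\sum_iu_i(0)\le E_T$, the enzyme constraints in \eqref{eq:constr} hold at all times and \eqref{eq:main} remains valid. One might expect the steady state to become optimal for small $\mu$. This is not the case.

\begin{theorem}\label{thm:slow}
Let $n\ge3$, let Assumption \ref{ass} hold, and let the $w_i$ be twice continuously differentiable on $(0,\infty)$. Let $(\bar x,\bar u)$ be a best steady state. For every $\eta>0$ there is an admissible periodic trajectory with $\J/P<\beta+\sigma$ whose input is continuously differentiable and satisfies $\sum_iu_i=E_T$ and $\|u-\bar u\|_\infty+\|\dot u\|_\infty<\eta$.
\end{theorem}

Since all $\bar u_i$ are positive, $b=u+\dot u/\mu$ is a feasible input when $\eta$ is small. The proof, in Appendix \ref{app:slow}, is a small amplitude calculation of the kind used in \cite{bittanti,lieb}. The point is that here its sign does not depend on the kinetics. The improvement it provides is quadratic in the amplitude and may be very small.

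\section{Concluding remarks}

With a bounded pool of at least three intermediates, sequential activation is the optimal way to run an irreversible unbranched pathway, and not only to start it. Monotonicity of the rate laws is enough to fix the form of the solution and to bound its advantage. The proofs use irreversibility, the absence of allosteric regulation and of dilution, and the equal weighting of intermediates in \eqref{eq:constr}. Removing these restrictions, and finding the exact optimum under finite enzyme turnover, are left open.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We write $\lambda(C)$ and $\sigma(C)$ when the capacity varies. Compactness and the lower semicontinuity of $\Lambda$ give
\begin{align}
\liminf_{h\downarrow0}\lambda(C+h)\ge\lambda,\qquad\liminf_{h\downarrow0}\sigma(C+h)\ge\sigma.\label{eq:lsc}
\end{align}
We will compare the pathway with a ring of $n$ pools of total content $C$, in which reaction $n$ feeds pool $1$. Accordingly, indices of the functions $f_k$ are read modulo $n$; in particular $f_0=f_n$.

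\subsection*{Schedules}

A \emph{schedule} of length $M\ge1$ and capacity $C$ is a pair of nonnegative $nM$-periodic sequences $(\rho_k,q_k)_{k\in\mathbb{Z}}$ such that
\begin{align}
q_k+\sum_{j=k-n+1}^{k}\rho_j=C\qquad\text{for all }k.\label{eq:S}
\end{align}
It describes the reactions of the ring acting in cyclic order. Step $k$ lowers pool $k$ (modulo $n$) from $\rho_k+q_k$ to $\rho_k$, and \eqref{eq:S} is the mass balance after that step. Null steps, with $q_k=0$, are allowed. Subtracting consecutive equations gives
\begin{align}
\rho_k+q_k=\rho_{k-n}+q_{k-1}.\label{eq:S2}
\end{align}
The cost and the throughput of the schedule are
\begin{align}
\K=\sum_{k=1}^{nM}\int_{\rho_k}^{\rho_k+q_k}f_k(y)\,dy,\qquad B=\frac1n\sum_{k=1}^{nM}q_k=MC-\sum_{k=1}^{nM}\rho_k.\label{eq:KB}
\end{align}
The next argument resembles rainflow counting \cite{rychlik}, where the smallest oscillation is extracted from a scalar signal. Here it is extracted from all pools at once.

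\begin{fact}\label{fact:peel}
Every schedule of capacity $C$ satisfies $\K\ge\lambda B$.
\end{fact}

\subsubsection*{Proof:}
We may assume $\K<\infty$. If $M=1$, all $q_k$ equal $B$ and $\K=B\Lambda((\rho_1,\ldots,\rho_n),B)\ge\lambda B$.

Let $M\ge2$. Shift the indices, including those of the $f_k$, so that $q:=q_0$ is the smallest of the $q_k$. By \eqref{eq:S}, the block $\rho_{1-n},\ldots,\rho_0$, repeated periodically, is a schedule of length one with throughput $q$. Call its cost $\K_1$.

Now delete this block from every period of $\rho$, so that $\rho_1,\ldots,\rho_{n(M-1)}$ becomes a period, and define new transfers $q'_k$ by \eqref{eq:S}. For $n\le k\le n(M-1)$ we have $q'_k=q_k$. For $1\le k\le n-1$,
\begin{align}
q'_k=C-\sum_{j=k-2n+1}^{-n}\rho_j-\sum_{j=1}^k\rho_j=q_k+q_{k-n}-q\ge0.
\end{align}
We obtain a schedule of length $M-1$ and throughput $B-q$. Call its cost $\K'$.

Step $0$ of the original schedule appears unchanged in $\K_1$, and steps $n,\ldots,n(M-1)$ appear unchanged in $\K'$. For $1\le k\le n-1$, step $k-n$ is shortened in $\K_1$ by $q_{k-n}-q$, and step $k$ is lengthened in $\K'$ by the same amount. Using \eqref{eq:S2} for the upper end of step $k$, we find
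\begin{align}
\K-\K_1-\K'=\sum_{k=1}^{n-1}\int_0^{q_{k-n}-q}\big[f_k(\rho_{k-n}+q+s)-f_k(\rho_{k-n}+q_{k-1}+s)\big]ds.\label{eq:peel}
\end{align}
Each term is nonnegative, because $q_{k-1}\ge q$ and $f_k$ decreases. By induction, $\K\ge\lambda q+\lambda(B-q)$.
\qed

\subsection*{Arbitrary inputs}

A \emph{configuration} is a vector $z\in\mathbb{R}^n$ such that, with $z_0:=z_n+C$, the levels $y_i=z_{i-1}-z_i$, $i=1,\ldots,n$, are nonnegative. Note that $|y|=C$. A \emph{path} is a Lipschitz curve of configurations on $[0,T]$ with nondecreasing coordinates. Its cost is
\begin{align}
\K(z)=\sum_{i=1}^n\int_0^Tf_i(y_i)\dot z_i\,dt.
\end{align}
A path is a \emph{loop} with throughput $B$ if $z(T)=z(0)+B\one$. Loops are extended to all times by $z(t+T)=z(t)+B\one$.

An admissible trajectory defines a path through
\begin{align}
z_i(t)=\sum_{j>i}x_j(0)+\int_0^tv_i(t')\,dt',\qquad i=1,\ldots,n.
\end{align}
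Here $y_i=x_i$ for $i\ge2$ and $y_1=x_1+C-|x|\ge x_1$. Thus \eqref{eq:Jf} implies
\begin{align}
\J\ge\beta\left(P+|x(T)|-|x(0)|\right)+\K(z).\label{eq:JK}
\end{align}

\begin{fact}\label{fact:loop}
Every loop satisfies $\K(z)\ge\lambda B$.
\end{fact}

\subsubsection*{Proof:}
Given $h>0$, take $t_m=mT/M$ with $M$ so large that $z_n(t_m)-z_n(t_{m-1})\le h$ for all $m$. For $k=(m-1)n+i$, $1\le i\le n$, set
\begin{align*}
q_k=z_i(t_m)-z_i(t_{m-1}),\qquad
\rho_k=\begin{cases}z_n(t_{m-1})+C+h-z_1(t_m),&i=1,\\ y_i(t_m),&i\ge2.\end{cases}
\end{align*}
In both cases $\rho_k\ge y_i(t_m)\ge0$. The sum in \eqref{eq:S} telescopes to $C+h-q_k$, so this is a schedule of capacity $C+h$ and throughput $B$. On $[t_{m-1},t_m]$,
\begin{align*}
y_i(t)\le z_{i-1}(t_m)-z_i(t)\le\rho_k+z_i(t_m)-z_i(t),
\end{align*}
and hence $\int_{t_{m-1}}^{t_m}f_i(y_i)\dot z_i\,dt\ge\int_{\rho_k}^{\rho_k+q_k}f_i(y)\,dy$. Fact \ref{fact:peel} gives $\K(z)\ge\lambda(C+h)B$, and \eqref{eq:lsc} completes the proof.
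\qed

We also use truncation by a maximum, a standard device in Aubry-Mather theory \cite{bangert}. If $z$ is a path and $a$ is a fixed configuration, the coordinatewise maximum $\tilde z=\max(z,a)$ is a path, and $\tilde z_0=\max(z_0,a_0)$. Its $i$th coordinate moves only where $z_i>a_i$, and there $\tilde y_i\ge y_i$. Therefore
\begin{align}
\K(\max(z,a))\le\sum_{i=1}^n\int_{\{t:\,z_i(t)>a_i\}}f_i(y_i)\dot z_i\,dt\le\K(z).\label{eq:max}
\end{align}

\subsection*{Parts (a), (b) and (d)}

A periodic trajectory defines a loop with throughput $P$, so \eqref{eq:JK} and Fact \ref{fact:loop} give $\J/P\ge\beta+\lambda$. Let $(r,q)$ be a minimizer defining $\lambda$. If $q>0$, an $(r,q)$-round has equality in \eqref{eq:Jf}, whence $P=q$ and $\J=(\beta+\lambda)q$. If $q=0$, the steady state $x=r$ with full enzyme usage attains the same ratio.

To prove \eqref{eq:main}, we may assume $B:=P-|x(0)|>0$. The configuration $a=z(T)-B\one$ satisfies $a_i\ge z_n(T)-B=|x(0)|\ge z_i(0)$. Thus $\max(z,a)$ goes from $a$ to $z(T)$ and is a loop with throughput $B$. By \eqref{eq:max} and Fact \ref{fact:loop}, $\K(z)\ge\lambda B$, and \eqref{eq:JK} gives \eqref{eq:main}. This proves (a).

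For $n=2$, part (b) follows from inequality \eqref{eq:half} below, whose proof uses only Fact \ref{fact:mix}. For $n\ge3$, let $\bar x$ attain $\sigma$. The pair $(\bar x-\frac qn\one,q)$ is feasible in \eqref{eq:lambda} for small $q\ge0$, and
\begin{align}
\frac{d}{dq}\Lambda\left(\bar x-\tfrac qn\one,q\right)\Big|_{q=0}=\left(\frac12-\frac1n\right)\sum_{i=1}^nf_i'(\bar x_i)<0.
\end{align}
This proves (b). Under the hypothesis of (d), $\Lambda$ is strictly convex where it is finite, since distinct pairs $(r,q)$ give distinct vectors $r+sq\one$ for all but at most one $s$. This proves (d).

\subsection*{Part (c)}

Rounds built on a minimizer were shown above to be optimal. For the converse, let $n\ge3$ and call a schedule or loop \emph{tight} if $B>0$ and its cost is $\lambda B$.

\begin{fact}\label{fact:tight}
In a tight schedule without null steps, $q_k$ is constant and $\rho_k$ is $n$-periodic.
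\end{fact}

\subsubsection*{Proof:}
The claim is immediate for $M=1$. For any $M$, finiteness of the cost forces $\rho_k>0$. By Fact \ref{fact:peel}, the schedule is then an interior minimum of $\K-\lambda B$ as a function of the periodic sequence $\rho$, with the $q_k$ given by \eqref{eq:S}. Differentiating \eqref{eq:KB} with respect to $\rho_0$ and using \eqref{eq:S2} yields
\begin{align}
f_0(\rho_0)+\sum_{k=1}^{n-1}f_k(\rho_{k-n}+q_{k-1})=\lambda.\label{eq:EL}
\end{align}
Let $M\ge2$ and shift the indices so that $q_0$ is minimal. The schedule of length one extracted in the proof of Fact \ref{fact:peel} is also tight. It therefore satisfies \eqref{eq:EL} with every $q_{k-1}$ replaced by $q_0$. As $q_{k-1}\ge q_0$ and $f_k$ decreases strictly, $q_{k-1}=q_0$ for $1\le k\le n-1$. Since $n\ge3$, this includes $q_1=q_0$. Thus $q_1$ is also minimal, and by repetition all $q_k$ are equal. Equation \eqref{eq:S2} then gives $\rho_k=\rho_{k-n}$.
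\qed

Take a solution of Problem \ref{prob}. Its loop $z$ is tight. We identify it in four steps.

\emph{Step 1: on every sufficiently short interval some $z_i$ is constant.} By (b) and \eqref{eq:lsc} there is $h>0$ with $\sigma(C+nh)>\lambda$. Choose $\delta\in(0,T]$ so that no coordinate increases by more than $h$ in a time $\delta$. Suppose that all coordinates increase by at least $\eta>0$ on an interval of length at most $\delta$, which we may take to start at $0$. On that interval $y_i\le y_i(0)+h$. The path $\max(z,z(0)+\eta\one)$ is a loop with throughput $B-\eta$, and by \eqref{eq:max} its cost is at most
\begin{align*}
\lambda B-\eta\sum_{i=1}^nf_i(y_i(0)+h)\le\lambda B-\eta\,\sigma(C+nh)<\lambda(B-\eta).
\end{align*}
This contradicts Fact \ref{fact:loop}.

\emph{Step 2: reduction to a schedule.} Define the \emph{profile} of reaction $i$ by $Y_i(s)=y_i(t)$, where $z_i(t)=s$. This is unambiguous for all but countably many $s$, and $\K(z)=\sum_i\int_0^Bf_i(Y_i(s))\,ds$.

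Partition $[0,T]$ into intervals of length at most $\delta$. On each, choose a constant coordinate $j$, and perform the increments of coordinates $j+1,\ldots,j+n-1$ (modulo $n$) one after another. When a coordinate moves, its predecessor already has its final value for that interval. The result is therefore a loop, with profiles at least as large as the $Y_i$. By Fact \ref{fact:loop} its cost cannot be smaller than $\lambda B$. Since the $f_i$ decrease strictly, its profiles equal the $Y_i$ almost everywhere. Inserting null steps to complete the cyclic order, we obtain a tight schedule of capacity $C$. Each $Y_i$ is the concatenation of the descents from $\rho_k+q_k$ to $\rho_k$, with slope $-1$, over the steps $k\equiv i$ modulo $n$.

\emph{Step 3: removal of null steps.} If the schedule has a null step, then $M\ge2$, and we apply the reduction of Fact \ref{fact:peel} with $q=0$. The shorter schedule is tight and every term in \eqref{eq:peel} vanishes. Hence, for $1\le k\le n-1$, either $q_{k-n}=0$ or $q_{k-1}=0$. In the first case the reduction just drops the null step $k-n$. In the second, by \eqref{eq:S2}, step $k$ starts at the level where step $k-n$ ends, and the reduction joins the two. In both cases the profile is unchanged.

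After finitely many reductions Fact \ref{fact:tight} applies. So there is a minimizer $(r,q)$ such that every $Y_i$ is, almost everywhere, a sawtooth falling with slope $-1$ from $r_i+q$ to $r_i$ on consecutive intervals of length $q$.

\emph{Step 4: recovery of the trajectory.} For a tooth $(s_0,s_0+q)$ of $Y_i$, call the open time interval on which $s_0<z_i<s_0+q$ a \emph{turn} of reaction $i$. On the tooth $Y_i(s)+s$ is almost everywhere constant, so the monotone function $z_{i-1}$ is constant during the turn. Thus $y_i$ starts the turn at $r_i+q$, stays above $r_i$, and ends at $r_i$. Between turns $z_i$ is constant and $y_i$ cannot decrease. Hence $y_i\ge r_i$ at all times.

Since $|y|=|r|+q$, every turn of reaction $i$ starts at $y=r+qe_i$. Turns of different reactions cannot overlap, because at the start of the later one both levels would exceed their residues. Each turn of reaction $i$ therefore ends at $r+qe_{i+1}$, and the turns follow in cyclic order.

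Finally, optimality requires equality in \eqref{eq:Jf} and \eqref{eq:JK}. In particular $x_1=y_1$, that is $|x|=C$, at almost every time with $v_1>0$. By continuity $|x|=C$ at the start of each turn of reaction $1$. From then until the next turn of reaction $n$ nothing leaves the pathway, so \eqref{eq:constr} forces $v_0=0$. The equality conditions for \eqref{eq:Jf} show that the turns of reactions $1,\ldots,n-1$ run at $u_i=E_T$ without pauses, as in (i). In the remaining time only $u_n$ and $u_0$ are nonzero, their sum is $E_T$, and each of the two reactions converts an amount $q$, as in (ii).
\qed

\section{Proof of Theorem \ref{thm:gain}}\label{app:gain}

Let $(r,q)$ attain $\lambda$, and take $s_1,\ldots,s_n$ from Fact \ref{fact:mix}. The concentrations $r_i+qs_i$ add up to $C$. Taking expectations, for every $n\ge2$,
\begin{align}
\sigma\le\mathbb{E}\sum_{i=1}^nf_i(r_i+qs_i)=\frac n2\sum_{i=1}^n\int_0^{2/n}f_i(r_i+sq)\,ds\le\frac n2\lambda.\label{eq:half}
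\end{align}
For $n\ge3$, this together with $\beta>0$ and Theorem \ref{thm:main}(b) gives $1<\Gamma<n/2$.

To see that the bound is sharp, let $C=n$, $0<\epsilon<1$ and $w_i=c_i/f$, where
\begin{align*}
f(y)=\epsilon\ln\left(1+e^{(2-y)/\epsilon}\right)+\frac\epsilon y.
\end{align*}
These rate laws satisfy Assumption \ref{ass}, and
\begin{align*}
2-y\le f(y)\le\max(2-y,0)+\epsilon\ln2+\epsilon/y.
\end{align*}
The first inequality gives $\sigma\ge n$. The second, with $r_i=\epsilon$ and $q=n(1-\epsilon)$, gives
\begin{align*}
\lambda\le n\left(\frac2q+\epsilon\ln2+\frac\epsilon q\ln\left(1+\frac q\epsilon\right)\right),
\end{align*}
and the right side tends to $2$ as $\epsilon\to0$. Letting also $w_0\to\infty$ proves (a).

For (b), let $(r,q)$ attain $\lambda$ and put $x_i=r_i+q/n$, so that $|x|=C$. Concavity and $w_i(0)=0$ imply $w_i'(x_i)\le w_i(x_i)/x_i$. Hence $\theta_i=qw_i'(x_i)/(nw_i(x_i))$ lies in $(0,1)$. The tangent line at $x_i$ gives $w_i(r_i+sq)\le w_i(x_i)(1+\theta_i(ns-1))$, and therefore
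\begin{align*}
\int_0^1f_i(r_i+sq)\,ds\ge f_i(x_i)I(\theta_i),\qquad I(\theta)=\frac1{n\theta}\ln\frac{1+(n-1)\theta}{1-\theta}.
\end{align*}
The substitution $\theta=(e^\tau-1)/(e^\tau+n-1)$ shows that $\inf_{0<\theta<1}I(\theta)=1/\gamma_n$. Summing over $i$ yields $\lambda\ge\sigma/\gamma_n$.

If $f_i(y)=a/y$ for all $i$, then $\sigma=an^2/C$. The choice $q=\theta C$, $r_i=(1-\theta)C/n$ gives $\Lambda=\sigma I(\theta)$, so in this case $\sigma/\lambda=\gamma_n$. This proves the statement on Mass Action kinetics. It also shows that $\gamma_n>1$, and \eqref{eq:gamma} follows because $\beta>0$.

Lastly,
\begin{align*}
\frac n{\gamma_n}=\inf_{\tau>0}\left(\tau+\frac{n\tau}{e^\tau-1}\right).
\end{align*}
For $\tau\ge\ln n$ the first term is at least $\ln n$. For $\tau\le\ln n$ the second term is, since $\tau/(e^\tau-1)$ decreases. At $\tau=\ln(n\ln n)$ the sum is $(1+o(1))\ln n$.
\qed

\section{Proof of Theorem \ref{thm:slow}}\label{app:slow}

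For $0<a\le\frac12$ and large $\omega$, define
\begin{align*}
\xi_i(s)=s+\frac a\omega\sin\left(\omega s-\frac{2\pi i}n\right),\qquad i=0,\ldots,n.
\end{align*}
Put $d_i=\xi_{i-1}-\xi_i$ and $x_i=\bar x_i+d_i$ for $i\ge1$. Then $x_i>0$, and $\xi_0=\xi_n$ gives $|x|=C$. Define time and inputs by
\begin{align*}
\frac{dt}{ds}=\frac1{E_T}\sum_{j=0}^n\frac{\xi_j'}{w_j},\qquad u_i=\frac{\xi_i'}{w_i}\,\frac{ds}{dt},
\end{align*}
with $w_j$ evaluated at $x_j$ for $j\ge1$. This is an admissible periodic solution of \eqref{eq:ode} with $\sum_iu_i=E_T$, and equality holds in \eqref{eq:Jf}.

Let $\langle\cdot\rangle$ denote the mean over one period in $s$. We have $\langle\xi_i'\rangle=1$, $\langle d_i\xi_i'\rangle=\frac{a^2}{2\omega}\sin\frac{2\pi}n$ and $|d_i|\le2a/\omega$. Taylor's formula gives
\begin{align*}
\frac\J P=\beta+\sum_{i=1}^n\langle f_i(x_i)\xi_i'\rangle
=\beta+\sigma+\frac{a^2}{2\omega}\sin\frac{2\pi}n\sum_{i=1}^nf_i'(\bar x_i)+O\!\left(\frac{a^2}{\omega^2}\right),
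\end{align*}
uniformly in $a$. For $n\ge3$ the term of order $a^2/\omega$ is negative. We may thus fix $\omega$ so that $\J/P<\beta+\sigma$ for all $a\in(0,\frac12]$. With $\omega$ fixed, $u\to\bar u$ and $\dot u\to0$ uniformly as $a\to0$.
\qed

\end{document}
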